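# Tight Computational Limits of De-Anonymization in Two Community Models, Assuming Partite Planted Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Onaran, Garg and Erkip showed that the maximum a posteriori (MAP) attack on a stochastic block model with known communities minimizes a weighted edge mismatch. We determine how much of the optimal performance an efficient attacker can keep in two settings, assuming the partite planted clique conjecture. The first is a family of instances of their model, in which the attacker targets a community of $n$ users joined to $k=n^\kappa$ much larger communities. With sampling probability $s$, the whole target can be identified down to $s^2\approx(kn)^{-1/2}$, but the MAP attack stops at $s^2\approx1/k$. For $2/3\le\kappa<1$, so does every polynomial-time attack, and comparing degrees attains this limit. The second setting has polynomially many edge types and sufficiently small communities of equal size. There the MAP attack identifies all users, while efficient attacks need a squared correlation that is larger by a factor of the community size. All thresholds are determined up to factors $n^{o(1)}$.

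## I. Introduction

Removing names from a social network does not protect its users if an attacker can match it to a correlated public network. Pedarsani and Grossglauser [2] modeled the two networks as independent edge samples $g_1,g_2$ of one graph $g$. Onaran, Garg and Erkip [1] took $g$ to be a stochastic block model with known labels. They showed that the MAP matching minimizes a weighted count $\Delta_\pi$ of mismatched edges. Their bounds also suggest that edges between communities help to identify the users inside a community.

The statistical conditions in [1] have since been sharpened [3]–[5]. Less is known about the cost of the attack, which optimizes over all matchings. A simple efficient alternative, studied in [6], compares users by their numbers of neighbors in each community. Stronger efficient attacks exist at constant correlation [7], [8]. On the negative side, minimizing $\Delta_\pi$ is hard on worst-case inputs [9], and lower bounds for random inputs have been derived from the low-degree conjecture [10], [11]. We know of no published reduction from planted clique that locates the threshold for efficient attacks in a graph matching model.

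We give such a reduction and apply it to two models, with $0<\kappa<1$ in both.

First, *Model T* is an instance of the model of [1] in which all edge probabilities tend to zero. A target community of $n$ users has edges only to $n^\kappa$ very large communities, and the attacker wants to identify the target.

Second, *Model L* has $n^\kappa$ layers of edges on one population of $n$ users. The known communities have size about $n^\gamma$, where $0<\gamma\le\min\{1/3,\kappa/2\}$. The edge correlation is $\tau$, and the attacker wants to identify everyone.

| | Model T, $s^2=n^{-a}$ | Model L, $\tau^2=n^{-a}$ |
|---|---|---|
| Some attack identifies all $n$ users | $a<(1+\kappa)/2$ | $a<1+\kappa$ |
| The MAP attack does | $a<\kappa$; fails for $a>\kappa$ | $a<1+\kappa$ |
| Comparing degrees does | $a<\kappa$ | $a<1+\kappa-\gamma$ |
| No efficient attack identifies a constant fraction | $a>\max\{\kappa,\frac12+\frac\kappa4\}$ | $a>1+\kappa-\gamma$ |

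Only the last row uses the conjecture. It matches the row above it throughout Model L, and in Model T for $\kappa\ge2/3$. In the latter case the attack of [1] can be improved by a polynomial factor in $s$, but not in polynomial time. In Model L its guarantee cannot be attained in polynomial time.

The reduction lets each clique vertex select a permutation from a random codebook. Planted clique can supply only the centered part of the resulting signal. We generate the rest from artificial side information, and draw the codebook from the corresponding posterior. Gaussian rejection kernels, cloning and linear maps of the planted signal come from [12]–[15]. Our rounds of side information are in the spirit of stochastic localization [16] and Bolthausen's iteration [17].

## II. System Model

In [1], users in communities $C_i$ and $C_j$ are joined in $g$ with probability $p_{ij}$. Each of $g_1,g_2$ keeps each edge independently with probability $s$. The graph $g_2$ is relabeled by a uniform community-preserving permutation $\pi_0$. Throughout, $\kappa\in(0,1)$ is fixed and $k=\lceil n^\kappa\rceil$.

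**Definition 1 (Model T).** The target $C_0$ has $n$ users, and the outer communities $C_1,\dots,C_k$ have $N$ users each. We set $p_{0r}=q$ for $r\ge1$, and all other $p_{ij}$ to zero. Here $N$ and $q$ are fixed powers of $n$ with
$$Nq^2\ge n^9,\qquad Nq^3\le n^{-7},\tag{1}$$
for example $N=n^{41}$ and $q=n^{-16}$. Finally, $s^2=n^{-a}$ with $0<a\le1$.

**Definition 2 (Model L).** Fix $\gamma$ and let $c\to\infty$, with
$$0<\gamma\le\min\{1/3,\kappa/2\},\qquad n=c\lceil c^{1/\gamma-1}\rceil.\tag{2}$$
Thus $c\sim n^\gamma$, $c^3\le n$ and $c^2\le k$. The $n$ users form communities of size $c$. We observe $k$ independent pairs of graphs, all relabeled by the same $\pi_0$. Edges have density $1/2$, and corresponding edges have correlation $\tau$, where $\tau^2=n^{-a}$ and $a>0$.

Each layer of Model L is the model of [1] with $p_{ij}=1/(1+\tau)$ and $s=(1+\tau)/2$. Its likelihood decreases with the total number of mismatched edges, so the MAP attack minimizes that number. Matching with multi-valued edges is also studied in [18].

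An attack is *exact* if it identifies all $n$ users with high probability (w.h.p.). It is *weakly successful* if, for some $\delta>0$ and all large admissible $n$, it identifies at least $\delta n$ of them with probability at least $\delta$. In Model T these are the users of $C_0$.

Both models are connected to the following one.

**Definition 3.** In $\mathcal G(c,\rho,s)$, the set $[n]$ is divided into known *cells* of size $c$, and $\pi_0$ is a uniform cell-preserving permutation. For each $r\le k$, user $u$ and unordered pair $uv$, the pairs
$$(x^r_u,\,y^r_{\pi_0(u)})\quad\text{and}\quad(A^r_{uv},\,B^r_{\pi_0(u)\pi_0(v)})$$
are independent pairs of standard Gaussians, with correlations $s$ and $\rho$ respectively. We observe $x,y,A,B$.

In Model T, let $X^r_S$ count the users of $C_r$ whose neighborhood in $g_1$ is exactly $S\subseteq C_0$. Define $Y^r_S$ likewise from $g_2$. Put $z=1-q(2s-s^2)$ and $\Lambda_j=N(qs)^jz^{n-j}$. Square brackets denote rounding to the nearest integer.

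**Lemma 1.** *Model T and $\mathcal G(n,s^2,s)$ can be coupled, with the same $\pi_0$ on $C_0$, so that w.h.p. all counts with $|S|\ge3$ vanish,*
$$X^r_u=[\Lambda_1+\sqrt{\Lambda_1}\,x^r_u],\qquad X^r_{uv}=[\Lambda_2+\sqrt{\Lambda_2}\,A^r_{uv}],$$
*and the same formulas give $Y$ from $y,B$. Given the counts, the graphs can be sampled in polynomial time without knowing $\pi_0$.*

*Proof.* Given $\pi_0$ on $C_0$, the law of the graphs is invariant under separate relabelings of each outer community in $g_1$ and in $g_2$. So the counted neighborhoods are assigned to the outer users uniformly. This proves the last claim.

Now take $\pi_0$ to be the identity. The *type* of an outer user is its pair of neighborhoods $(S,S')$, and its *support* is $S\cup S'$. We modify the type counts in four steps, bounding the total variation cost of each.

1. Replace the counts of types with nonempty support by independent Poisson variables. This costs at most $knq=o(1)$, since $\mathrm{Bin}(N,p)$ is within $p$ of $\mathrm{Poi}(Np)$.

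2. Delete types with support of size at least three. This costs at most $kN(nq)^3=o(1)$.

3. Remove the contribution of two-element supports to the singleton counts. Shifting $\mathrm{Poi}(\lambda)$ by one costs $O(\lambda^{-1/2})$. Conditioning on these types bounds the cost by a constant times
$$\frac{kN(nq)^2}{\sqrt{\Lambda_1}}=O\big(n^3\sqrt{Nq^3/s}\big)=O(n^{-1/4}).\tag{3}$$
The pairs $(X^r_S,Y^r_S)$ are now independent. For $|S|=j$, each has the form $(N_0+N_1,N_0+N_2)$. Here the $N_i$ are independent Poisson variables, $N_0$ has mean $\Lambda_js^j$, and the others have mean $\Lambda_j(1-s^j)$.

4. Replace each $N_i$ by $[G_i]$, where $G_i$ is Gaussian with the same mean and variance. By the local limit theorem, this costs $O(\lambda^{-1/2})$ at mean $\lambda$. Then replace $[G_0]+[G_i]$ by $[G_0+G_i]$. Given $G_0$, this shifts $G_i$ by at most $1/2$, so it obeys the same bound. There are $O(n^3)$ variables, all with mean $\Omega(n^7)$, so the total cost is $o(1)$. ∎

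Our hardness assumption is the partite planted clique conjecture of Brennan and Bresler [12], used only with polynomial slack.

**Conjecture 1.** *Fix $\eta>0$, and take known vertex sets $V_0,\dots,V_K$, each of size $Q=\lceil K^{1+\eta}\rceil$. Under $H_0$, all edges appear independently with probability $1/2$. Under $H_1$, a clique is added on one uniformly chosen vertex from each part. Every randomized polynomial-time test has advantage $o(1)$ as $K\to\infty$.*

As is customary in such reductions, we allow real arithmetic and Gaussian sampling, and assume that parameters are efficiently computable.

## III. MAP and Degree-Based De-Anonymization

The results of this section are unconditional.

**Theorem 1.** *In Model L:*

1. *The MAP attack is exact if $a<1+\kappa$.*
2. *A polynomial-time degree comparison is exact if $a<1+\kappa-\gamma$.*

*Proof.* Take $\pi_0$ to be the identity, and encode the edges of the two graphs by signs $\alpha^r_e$ and $\tilde\alpha^r_e$.

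For the first part, suppose $\pi$ moves $j$ users. It then moves at least $j(n-j/2-1)\ge jn/3$ pairs. The true score exceeds the score of $\pi$ by
$$\sum_r\sum_{e:\,\pi(e)\ne e}\alpha^r_e\big(\tilde\alpha^r_e-\tilde\alpha^r_{\pi(e)}\big).$$
Each term has mean $\tau$. Changing one of the independent pairs $(\alpha^r_e,\tilde\alpha^r_e)$ changes the sum by at most $6$. By McDiarmid's inequality, the error probability is at most
$$\sum_{j\ge2}n^j\exp(-jkn\tau^2/54)=o(1).\tag{4}$$
This argument does not use the community labels.

For the second part, consider a community $J$ not containing $u$. Put $d^r_{uJ}=c^{-1/2}\sum_{w\in J}\alpha^r_{uw}$, and define $\tilde d$ likewise. For $u,v$ in the same community, average $d^r_{uJ}\tilde d^r_{vJ}$ over $r$ and $J$. The $k(n/c-1)$ terms are independent and uniformly subexponential. Their mean is $\tau$ if $u=v$ and zero otherwise.

By Bernstein's inequality, the average deviates by $\tau/3$ with probability at most $2\exp(-\Omega(kn\tau^2/c))$. A union bound shows that matching each $u$ to the $v$ with the largest average is exact. ∎

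**Theorem 2.** *In Model T:*

1. *An exact attack exists if $a<(1+\kappa)/2$. No attack is weakly successful if $a>(1+\kappa)/2$.*
2. *If $a<\kappa$, both the MAP attack and a polynomial-time degree comparison are exact.*
3. *If $a>\kappa$, then w.h.p. every minimizer of $\Delta_\pi$ identifies only $o(n)$ users of $C_0$.*

*Proof.* We use the coupling of Lemma 1.

*Part 1.* W.h.p. the signs of $X^r_{uv}-\Lambda_2$ and $Y^r_{uv}-\Lambda_2$ all equal those of $A^r_{uv}$ and $B^r_{uv}$, because $kn^2/\sqrt{\Lambda_2}\to0$. Corresponding signs have correlation at least $s^2/2$. So (4) gives an exact attack when $a<(1+\kappa)/2$.

If $a>(1+\kappa)/2$, the mutual information between $\pi_0$ and the Gaussian data is $O(kn^2s^4+kns^2)=o(n)$. A fixed guess is right on $\delta n$ users with probability at most $1/\lceil\delta n\rceil!$. Fano's inequality therefore rules out weak success.

*The MAP cost.* All blocks that contain edges have the same weight, so the MAP attack minimizes the number of mismatches. In each graph, delete the edges at outer users of degree at least two. The expected number deleted is at most $2kN(nq)^2$, which is $o(\sqrt{\Lambda_1})$ by (3).

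After the deletion, the best extension of a matching $\pi$ of $C_0$ has exactly $\sum_{r,u}|X^r_u-Y^r_{\pi(u)}|$ mismatches. Divide by $\sqrt{\Lambda_1}$. We find that w.h.p. every MAP matching is, on $C_0$, within $1$ of minimizing
$$\sum_{u\in C_0}\|x_u-y_{\pi(u)}\|_1.\tag{5}$$
For the same reason, the $\ell_1$ distances between community degree vectors, divided by $\sqrt{\Lambda_1}$, equal $\|x_u-y_v\|_1+o(1)$ uniformly.

*Part 2.* Let $c_0=\mathbb E|\mathcal N(0,2)|>1$. The distance $\|x_u-y_v\|_1$ has mean $c_0k\sqrt{1-s}$ for a true pair and $c_0k$ otherwise. These differ by at least $ks/2$. By Gaussian concentration, a deviation of $ks/8$ has probability at most $2e^{-ks^2/256}$. So w.h.p. every false distance exceeds every true distance by at least $ks/4>1$, and both attacks are exact.

*Part 3.* Fix an integer $h$. Call a set $H$ of $h$ users *stable* if $\pi_0$ is within $1$ of the cheapest bijection from $H$ to $\pi_0(H)$, under the cost (5).

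The law of $(x_u,y_{\pi_0(u)})_{u\in H}$ has relative entropy $O(hks^2)=o(1)$ from the law with independent vectors. Under the latter law, all $h!$ bijections are symmetric. The cost difference of two distinct bijections is a sum of $k$ i.i.d. variables with a fixed nondegenerate law. By the central limit theorem, it lies in $[-1,1]$ with probability $o(1)$. Hence $H$ is stable with probability at most $2/h!$ for large $n$.

If a MAP matching is correct on a set $U$, every $h$-subset of $U$ is stable. Disjoint subsets are stable independently. So the probability that such a $U$ exists with $|U|\ge\delta n$ is at most
$$2^n(2/h!)^{\lfloor\delta n/h\rfloor}+o(1).$$
For each $\delta>0$, this tends to zero once $h$ is large enough. ∎

**Remark 1.** Part 3 is consistent with [1, Theorem 1]. The MAP attack maximizes the probability of identifying every user, including the outer ones, and in Model T that probability vanishes. Its optimality does not carry over to a single community.

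## IV. Polynomial-Time De-Anonymization

**Theorem 3.** *Assume Conjecture 1, and let $n,c$ satisfy (2). Suppose that for some $\epsilon>0$ and all large $n$,*
$$k\,\frac nc\,\rho^2+ks^2\le n^{-\epsilon}.\tag{6}$$
*Then no polynomial-time attack is weakly successful in $\mathcal G(c,\rho,s)$.*

We write $\|\cdot\|$ for the operator norm, and give spaces of matrices the Frobenius inner product. We use four known facts.

- **(F1)** For a positive matrix $(w_{uv})$, one can sample a permutation with probability proportional to $\prod_uw_{u\pi(u)}$ in polynomial time, to any inverse-polynomial total variation accuracy [19].
- **(F2)** If $G$ is a standard Gaussian matrix with $c$ rows, then $\|GF\|\le\|F\|_F+(\sqrt c+t)\|F\|$ with probability at least $1-e^{-t^2/2}$. This is Chevet's inequality combined with Gaussian concentration.
- **(F3)** Let the $d_1\times d_2$ matrix $R$ be linear in independent standard Gaussians, and put $v=\max\{\|\mathbb ER^\top R\|,\|\mathbb ERR^\top\|\}$. Then $\mathbb P\{\|R\|\ge t\}\le(d_1+d_2)e^{-t^2/(2v)}$ [20].
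- **(F4)** Let $\Sigma$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\ell$. Then $\mathbb P\{\|\Sigma\|\ge t\}\le d\,2^{-t/\ell}$ for $t\ge2e\|\mathbb E\Sigma\|$ [20].

We also need a covariance bound, proved by bounding influences as in spectral independence [21]. A permutation $\pi$ is identified with the matrix $P$ having $P_{u\pi(u)}=1$.

**Proposition 1.** *Let $\nu(P)\propto e^{\langle H,P\rangle}$ on $c\times c$ permutation matrices, where all $|H_{uv}|\le1/10$. Then*
$$\frac2{3c}\le\nu\{P_{uv}=1\}\le\frac3{2c},\qquad\|\mathrm{Cov}_\nu(\mathrm{vec}\,P)\|\le\frac9c.$$

*Proof.* Exchanging two columns of $P$ changes its weight by a factor of at most $e^{0.4}<3/2$. This gives the first claim. It also shows that, for any two admissible matrices $H$, the laws of the row assigned to a given column are within $1/3$ in total variation.

Consider conditioning on $P_{uv}=1$, and alternatively on another entry of the same row or column being $1$. Let $d_c$ be the largest possible entrywise $\ell_1$ distance between the two conditional means. Then $d_1=0$.

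By symmetry, compare $P_{uv}=1$ with $P_{uv'}=1$. Row $u$ contributes $2$ to the distance, and the rest of columns $v,v'$ contributes $2$. Delete row $u$ and the occupied column in each case, and identify the two surviving columns $v',v$. This leaves two models of size $c-1$ that differ in one column. They coincide once the row assigned to that column is fixed. Their means are therefore within $d_{c-1}/3$. Thus $d_c\le4+d_{c-1}/3$, which gives $d_c\le6$.

The absolute sum of row $(u,v)$ of the covariance matrix is
$$\nu\{P_{uv}=1\}\,\big\|\mathbb E[P\mid P_{uv}=1]-\mathbb EP\big\|_1\le 9/c.$$
The matrix is symmetric, so this bounds its norm. ∎

*Proof of Theorem 3.* Suppose an attack is weakly successful with constant $\delta$. Set
$$\eta=\epsilon/4,\quad\beta=n^{-\eta},\quad T=\lceil1/\eta\rceil,\quad\mu=1/\log n,$$
$$m=\sqrt{n/c},\qquad K=\lfloor mc\rfloor.$$
Since $c^3\le n$, there are at least $K$ cells. Divide the cells as evenly as possible into $K$ *groups*. Each group has at most $2n/K=O(m)$ users.

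We build a test for Conjecture 1 with these values of $K$ and $\eta$. Note that $n$ is polynomial in $K$, and $Q\le mc\,n^\eta$ for large $n$. The test runs the steps below for each $w\in V_0$. Until the last step, we assume that $H_1$ holds and that $w$ is the clique vertex.

It suffices to produce a directed version of $\mathcal G(c,\rho,s)$. Draw independent standard Gaussian arrays $A^1,\dots,A^k\in\mathbb R^{n\times n}$ and $x\in\mathbb R^{n\times k}$. Put $\theta=\rho/\sqrt{1-\rho^2}$, $\theta'=s/\sqrt{1-s^2}$, and
$$\mathcal B(F,F')=(\theta F^\top A^rF')_{r\le k}.$$
Our goal is to output
$$\big(\mathcal B(P,P),\ \theta'P^\top x\big)+Z,\tag{7}$$
where $P$ is a uniform cell-preserving permutation, $Z$ is standard Gaussian, and $P,A,x,Z$ are independent. Rescaling (7), and replacing every layer $F$ by $(F+F^\top)/\sqrt2$, then gives $\mathcal G(c,\rho,s)$.

*Step 1: A Gaussian form of the clique.* Let $\xi$ indicate the clique vertices in $V_1\cup\dots\cup V_K$. Let $\varphi_0$ and $\varphi_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\sqrt2\mu,1)$.

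For each pair $ij$, draw $E_{ij}$ from $\varphi_1$ if $ij$ is an edge. Otherwise draw it from the density proportional to $(2\varphi_0-\varphi_1)_+$, by rejection sampling. Since $\int(\varphi_1-2\varphi_0)_+=e^{-\Omega(\log^2n)}$, a fair edge bit produces $\varphi_0$ up to negligible error.

Using fresh standard Gaussians $E'_{ij}$, set $W_{ij},W_{ji}=(E_{ij}\pm E'_{ij})/\sqrt2$ and $W_{ii}=(E_{wi}+E'_{wi})/\sqrt2$. Up to total variation $o(1)$,
$$W=\mu\,\xi\xi^\top+G,\tag{8}$$
where $G$ has independent standard Gaussian entries.

*Step 2: Side information and the codebook.* Let $\mathcal S$ be the space of $n\times n$ matrices supported on the diagonal cell blocks. Draw a uniform cell-preserving permutation $\tilde P$. For $1\le t\le T$, let $O_t$ be $\beta^t\tilde P$ plus fresh standard Gaussian noise in $\mathcal S$. The posterior of $\tilde P$ given $O_1,\dots,O_t$ is
$$\nu_t(P)\propto e^{\langle H_t,P\rangle},\qquad H_t=\sum_{j\le t}\beta^jO_j.$$
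It is a product over the cells. By (F1), we may treat polynomially many samples from it as exact.

Discard $\tilde P$. For each group $b$ and each $i\in V_b$, independently draw a *codeword* $P_i$ from the restriction of $\nu_T$ to that group. Pad it with zeros to size $n\times n$. The hidden matching, which the test does not know, is
$$P=\sum_i\xi_iP_i.$$
Given the $O_t$, it has law $\nu_T$. Hence $P$ is uniform, and the matrices $G_t=O_t-\beta^tP$ are independent standard Gaussians in $\mathcal S$, independent of $P$.

Let $M_0=\mathbb E\tilde P$. For $t\ge1$, let $M_t$ be the average of fresh samples from $\nu_t$. Polynomially many samples put $M_t$ within Frobenius distance $\beta^T/n$ of the mean of $\nu_t$, w.h.p. Write $D_0=M_0$, $D_t=M_t-M_{t-1}$ and $M=M_T$.

W.h.p. all entries of all $H_t$ are at most $1/10$ in absolute value, and every cell block of every $O_t$ has Frobenius norm at most $2c$. The derivative of the mean with respect to $H$ is the covariance. Applying Proposition 1 along the segment from $H_{t-1}$ to $H_t$ gives, for every cell $I$,
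$$\|(D_t)_I\|_F\le19\beta^t\qquad(0\le t\le T).\tag{9}$$
For $t=0$ the left side equals $1$.

*Step 3: Splitting the signal.* For $i\in V_b$, let $U_i$ be $P_i$ minus the restriction of $M$ to group $b$. Then $\sum_i\xi_iU_i=P-M$. Define the linear maps
$$L_t(F)=\big(\mathcal B(F,D_t)+\mathcal B(D_t,F),\ \mathbb 1\{t=0\}\,\theta'F^\top x\big),\qquad F\in\mathcal S,$$
$$R(W)=\Big(\sum_{i,j}W_{ij}\,\mathcal B(U_i,U_j),\ 0\Big).$$
The test knows all of these maps. By bilinearity, the signal in (7) equals
$$R(\xi\xi^\top)+\sum_{t=0}^TL_t(P)-\big(\mathcal B(M,M),0\big).\tag{10}$$

**Proposition 2.** *W.h.p., $\|L_t\|=O(\beta^{t+2})$ for $0\le t\le T$, and $\|R\|=O(\beta\log n)$.*

*Proof.* The matrices $D_t$ and $U_i$ are independent of $A$ and $x$. By (6), both $\theta m\sqrt k$ and $\theta'\sqrt k$ are $O(\beta^2)$.

For a cell $I$, let $\Gamma_I=(A^1_{I\cdot}D_t,\dots,A^k_{I\cdot}D_t)$, a $c\times kn$ matrix. Then
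$$\|\mathcal B(F,D_t)\|_F^2=\theta^2\sum_I\|F_I^\top\Gamma_I\|_F^2\le\theta^2\max_I\|\Gamma_I\|^2\,\|F\|_F^2.$$
There are $m^2$ cells, so (9) gives $\|D_t\|_F\le19m\beta^t$ and $\|D_t\|\le19\beta^t$. Apply (F2) to $I_k\otimes D_t$. W.h.p. $\max_I\|\Gamma_I\|=O(m\sqrt k\,\beta^t)$. The transposed term is bounded in the same way. Also, w.h.p. the rows of $x$ in each cell form a matrix of norm at most $3\sqrt k$. This proves the bound on $L_t$.

Next, let $\Sigma_b=(\langle U_i,U_j\rangle)_{i,j\in V_b}$. It has the same norm as $\sum_{i\in V_b}u_iu_i^\top$, where $u_i=\mathrm{vec}\,U_i$. Given the $O_t$ and $M$, these summands are independent and have norm $O(m)$. Proposition 1 and the accuracy of $M$ give $\|\mathbb Eu_iu_i^\top\|\le10/c$. Since $Q/c\le mn^\eta$, (F4) shows that w.h.p. $\|\Sigma_b\|=O(mn^\eta)$ for every $b$.

The map $R$ is a direct sum of maps $R_{bb'}$, one for each ordered pair of groups. Each is linear in $A$. Taking expectations over $A$,
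$$\mathbb ER_{bb'}^\top R_{bb'}=k\theta^2\,\Sigma_b\otimes\Sigma_{b'},$$
$$\mathbb ER_{bb'}R_{bb'}^\top=\theta^2\,I_k\otimes\sum_{i\in V_b}U_i^\top U_i\otimes\sum_{j\in V_{b'}}U_j^\top U_j.$$
As $M$ is doubly stochastic, $\|U_i\|\le2$. Both displayed matrices therefore have norm
$$O\big(\theta^2(km^2n^{2\eta}+Q^2)\big)=O\big(\theta^2km^2n^{2\eta}\big)=O(\beta^2),\tag{11}$$
where we used $c^2\le k$. Now (F3) and a union bound over $b,b'$ prove the bound on $R$. ∎

*Step 4: Producing the instance.* Put $\sigma^2=1/(T+1)$. Suppose we hold $O=\lambda F+G'$, where $G'$ is standard Gaussian and independent of $(F,L)$. If $\|L\|\le\sigma\lambda$, we can compute
$$\lambda^{-1}L(O)+\big(\sigma^2I-\lambda^{-2}LL^\top\big)^{1/2}G''\tag{12}$$
with a fresh standard Gaussian $G''$. Given $(F,L)$, this is $L(F)$ plus $\mathcal N(0,\sigma^2I)$ noise.

Apply (12) to $O_{t+1}$ with the map $L_t$, for $0\le t<T$, and to $W$ with the map $R$. Add the $T+1$ results and subtract $(\mathcal B(M,M),0)$. By Proposition 2, all the norm conditions hold w.h.p. If one fails, the test abandons this $w$.

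For the analysis, consider an ideal procedure that uses $L(F)$ plus fresh $\mathcal N(0,\sigma^2I)$ noise whenever a norm condition fails. It agrees with the real procedure w.h.p.

The map $L_t$ depends only on $A,x,O_1,\dots,O_t$ and auxiliary randomness. So $G_{t+1}$ is independent of $P,A,x,L_t$ and the earlier noise terms. Likewise, $G$ in (8) is independent of $\xi$ and of everything constructed in Steps 2 and 3. Hence each of the $T+1$ noise terms is $\mathcal N(0,\sigma^2I)$ given $P,A,x$ and its predecessors. Their sum is standard Gaussian and independent of $(P,A,x)$.

By (10), the ideal output is (7) minus $L_T(P)$. W.h.p.
$$\|L_T(P)\|_F=O(\beta^{T+2}\sqrt n)=o(1).$$
Condition on everything except the last noise term. Restoring $L_T(P)$ is then a Gaussian shift of total variation cost $o(1)$. So the real output, jointly with $(P,A,x)$, is within $o(1)$ of (7).

*Step 5: Detecting the clique.* Run the attack to get $\hat\pi$. Let $S$ be the set of vertices $i$ whose codeword agrees with $\hat\pi$ on at least a $\delta/2$ fraction of its group. Accept if, for some $w$,
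$$|S|\le3K/\delta\quad\text{and}\quad e(S)\ge\tfrac12\tbinom{|S|}2+K^{7/4},$$
where $e(S)$ counts the edges of the input graph inside $S$.

Under $H_0$, Hoeffding's inequality and a union bound show that w.h.p. every set $S$ of size at most $3K/\delta$ satisfies
$$\big|e(S)-\tfrac12\tbinom{|S|}2\big|\le K^{3/2}\log K.\tag{13}$$
So the test accepts with probability $o(1)$.

Under $H_1$, take the correct $w$. With probability at least $\delta-o(1)$, the attack is right on $\delta n$ users. Since groups have at most $2n/K$ users, $S$ then contains at least $\delta K/4$ clique vertices.

To bound $|S|$, apply the marginal bound of Proposition 1 successively. For $j\le c/2$, two codewords agree on at least $j$ users of a given cell with probability at most $\binom cj(3/c)^j\le3^j/j!$. For $j=\lceil\log n\rceil$ this is $n^{-\omega(1)}$. So w.h.p. any two codewords agree on only an $o(1)$ fraction of their group. By inclusion–exclusion, each group contributes at most $3/\delta$ vertices to $S$.

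Finally, apply (13) in the graph before planting, both to $S$ and to its clique vertices. Planting adds $\Omega(K^2)$ edges inside $S$, so the test accepts. Its advantage is at least $\delta-o(1)$, contradicting Conjecture 1. ∎

**Corollary 3.1.** *Assume Conjecture 1. In Model L, no polynomial-time attack is weakly successful if $a>1+\kappa-\gamma$.*

*Proof.* Take the signs of $A$ and $B$ in $\mathcal G(c,\rho,0)$. Choose $\rho\le2\tau$ so that corresponding signs have correlation $\tau$. This gives Model L, and (6) holds. ∎

**Corollary 3.2.** *Assume Conjecture 1. In Model T, no polynomial-time attack is weakly successful if $a>\max\{\kappa,\frac12+\frac\kappa4\}$. In particular, for $2/3\le\kappa<1$ the polynomial-time threshold is $a=\kappa$, while the statistical threshold is $a=(1+\kappa)/2$.*

*Proof.* Take $\gamma=\min\{1/3,\kappa/2\}$ and $n$ as in (2). Relabeling $y$ and $B$ by a uniform permutation turns $\mathcal G(c,s^2,s)$ into $\mathcal G(n,s^2,s)$. Lemma 1 turns this into Model T in polynomial time, up to total variation $o(1)$. Undoing the relabeling converts a weakly successful attack on Model T into one on $\mathcal G(c,s^2,s)$.

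Condition (6) holds when $a>\kappa$ and
$$a>\frac{1+\kappa-\gamma}2=\max\Big\{\frac13+\frac\kappa2,\ \frac12+\frac\kappa4\Big\}.$$
The first entry is a convex combination of $\kappa$ and the second entry, so the hypothesis suffices. The last assertion follows from Theorem 2. ∎

**Remark 2.** Take $\kappa=2/3$ in Model T. The whole target can be identified for every fixed power $s$ of $n$ strictly between $n^{-5/12}$ and $n^{-1/3}$. In that range the MAP attack identifies a vanishing fraction of it, and under Conjecture 1 no efficient attack is weakly successful.

**Remark 3.** The condition $c^2\le k$ is essential in (11), so our reduction gives no gap with a single layer. Model T obtains its layers from outer communities. The price is that most outer users are isolated and the target is a vanishing fraction of the population. We do not prove hardness of identifying all users in the single-layer model of [1]. For $\kappa<2/3$, we also leave open the range $\kappa<a\le\frac12+\frac\kappa4$ in Model T.

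## V. Conclusion

Assuming partite planted clique, we have found the exponent at which polynomial-time de-anonymization becomes possible in Model L, and in Model T with $2/3\le\kappa<1$. In both cases comparing community degrees attains it, although an unrestricted attacker succeeds at polynomially smaller correlation. In Model L the edge-mismatch attack of [1] achieves that gain, and no efficient attack can. In Model T it misses the gain, and no efficient attack can recover it.
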